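\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\tx{\tilde{x}}
\def\tP{\tilde{P}}
\def\mU{\mathcal{U}}
\def\mM{\mathcal{M}}
\def\CE{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for\\ Nonsmooth Risk Minimization with Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuation minimizes a nonsmooth regularized risk by running a linearly convergent solver on a sequence of smoothed problems. Zheng, Zhang and Kwok showed that, with an accelerated solver, the error after $T$ iterations is $O(1/T^2)$ for strongly convex objectives and $O(1/T)$ for general convex ones. Without acceleration, it is $O(1/T)$ and $O(1/\sqrt{T})$. The usual analysis of such schemes follows the optimality gap of the current subproblem, and so has to control an optimum that moves from stage to stage. In this paper, we shift the subproblems so that they become decreasing upper bounds on the risk. Changing the subproblem then costs nothing, and all four rates follow from one potential that contracts by a two-line calculation. The proof gives explicit constants, and removes the assumption that the minimizers of the subproblems are bounded.
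\end{abstract}

\section{Introduction}

Many learning problems pair a nonsmooth loss, such as the hinge loss, with a nonsmooth regularizer, such as the $\ell_1$-norm. Fast proximal solvers become applicable once the loss is smoothed \citep{nesterov2005}. However, a fixed amount of smoothing leaves a fixed bias. Continuation removes the bias by reducing the smoothing in stages, with each stage starting where the previous one stopped \citep{becker2011}.

\citet{zheng2016}, hereafter ZZK, gave convergence rates for a complete scheme of this kind, called CNS. Their main result is stated as three theorems, which cover strongly convex and general convex objectives with both accelerated and non-accelerated solvers. At about the same time, \citet{allenzhu2016} analyzed essentially the same scheme as a family of black-box reductions.

Both works measure progress by the optimality gap of the current subproblem. This is natural, since it is the quantity that the solver reduces. However, the gap can grow when the subproblem changes. One has to bound this growth, sum its effect over the stages, and convert the result back to the original objective. For general convex objectives, both works also use a bound on the minimizers of all the subproblems. ZZK assume such a bound, while Allen-Zhu and Hazan prove one.

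In this paper, we give a proof that needs none of these steps. We add a constant to each smoothed objective, which does not affect the solver's guarantee. The shifted objectives lie above the true one and decrease pointwise. We then follow their values, compared with the one fixed optimum of the original problem. A single argument proves all three theorems of ZZK, for every shrinking parameter $\tau>1$ and with their exact coefficient $\prod_s\rho_s$ on the initial error.

\medskip\noindent
{\bf Notation}. We keep the symbols of ZZK where possible. The Euclidean norm is $\|\cdot\|$, which on matrices denotes the induced norm. Expectations are over the randomness of the solver, if it has any.

\section{Related Work}

Let $\mU$ be a compact convex set, and $Q$ a continuous convex function on it. Let $\omega\geq 0$ be continuous and $\zeta$-strongly convex on $\mU$, and write $D_u=\max_{u\in\mU}\omega(u)$. \citet[Theorem~1]{nesterov2005} showed that for $\gamma>0$, the convex function
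\begin{equation}\label{eq:nesterov}
x\mapsto \max_{u\in\mU}\left[\langle Ax,u\rangle-Q(u)-\gamma\omega(u)\right]
\end{equation}
has a Lipschitz gradient with constant $\|A\|^2/(\gamma\zeta)$. This is the only outside result that we use, and it only serves to specify the condition numbers of the subproblems.

ZZK relate the smoothed and original problems through a two-sided comparison of their optimality gaps (their Lemma~2). Their arXiv text states the results without proofs, and so our main point of comparison is \citet{allenzhu2016}. There, regularization, smoothing and their combination are analyzed in turn. The proof for regularization alone (their Section~3.1) has four parts: a bound on the subproblem minimizers from strong convexity, a six-step estimate linking consecutive gaps, a geometric sum, and a conversion to the original objective. \citet[Section~3.3.1]{woodworth2021} gives an inductive treatment of that reduction. \citet{xu2016} analyze homotopy smoothing by a short induction, but for a different algorithm, which has a specific solver, stages of equal length, and a local error bound as its hypothesis.

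The ingredients of our proof have precedents. The fact that (\ref{eq:nesterov}) plus $\gamma D_u$ is nondecreasing in $\gamma$ is a rearrangement of an inequality used by \citet{ouyang2012} and, for Moreau envelopes, by \citet[Lemma~2.2]{orabona2012}. Both papers also compare the iterates with a fixed point. They study particular single-loop methods, and carry the change in $\gamma$ as an error term to be summed. A smoothed objective plus a multiple of the smoothing parameter has also served as a decreasing merit function in nonconvex optimization \citep{bian2020}. Our contribution is to apply this view to smoothing and regularization together, with a black-box solver, and to give a potential whose recursion has no error term.

\section{Continuation with Decreasing Upper Bounds}

As in ZZK, the problem is to minimize
\[
P(x)=\frac1n\sum_{i=1}^n\Big(\hat f_i(x)+\max_{u\in\mU}\left[\langle A_ix,u\rangle-Q(u)\right]\Big)+r(x),
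\]
where $r$ is convex and each $\hat f_i$ is convex with a $K$-Lipschitz gradient. Let $x^*$ be a minimizer. Replacing each maximum by (\ref{eq:nesterov}), with $A=A_i$ and $\gamma=\gamma_s$, gives the smoothed objective $\tP_s$. Stage $s$ works on
\[
H_s(x)=\tP_s(x)+\frac{\lambda_s}{2}\|x\|^2 .
\]
There are two classes of objectives, which we distinguish by an exponent $m$:
\begin{enumerate}
\item Strongly convex objectives, with modulus $\mu>0$: here $\lambda_s=0$ and $m=1$;
\item General convex objectives, with $\mu=0$: here $\lambda_s>0$ and $m=2$.
\end{enumerate}
A solver $\mM$ starts from $\tx_{s-1}$ and returns $\tx_s$ after $T_s$ iterations. The following combines Assumptions~2 and~3 of ZZK.

\begin{assumption}\label{as:solver}
There is a constant $\rho_s\in(0,1)$ such that, conditionally on the earlier stages,
\[
\CE H_s(\tx_s)-\min H_s\leq\rho_s\left(H_s(\tx_{s-1})-\min H_s\right).
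\]
\end{assumption}

In their solver model, $\rho_s$ is tied to $T_s$ by
\begin{equation}\label{eq:cost}
T_s=N_s(\rho_s),\qquad\text{where}\quad N_s(\rho)=a\kappa_s^{\alpha}\phi(\rho)+b\phi(\rho)+c .
\end{equation}
Here, $\alpha=1$ for a non-accelerated solver and $\alpha=1/2$ for an accelerated one. The constants $a,b,c$ are nonnegative, $\phi$ is positive and non-increasing, and iteration counts are treated as real numbers. For every solver that ZZK list, $\phi$ is strictly decreasing and (\ref{eq:cost}) determines $\rho_s$. If (\ref{eq:cost}) has several solutions and $\rho_1$ is one of them, we break the tie so that $\rho_s\leq\rho_1$. The condition number of stage $s$ is\footnote{ZZK do not display a formula for $\kappa_s$. The standard one given here reproduces the constants in their Propositions~2 and~5. It presumes that smoothing preserves the modulus $\mu$, which holds when the strong convexity comes from $r$ or the $\hat f_i$'s, as in their examples. We use it only through the inequality $\kappa_{s+1}\leq\tau^m\kappa_s$.}
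\begin{equation}\label{eq:kappa}
\kappa_s=\frac{K+\max_i\|A_i\|^2/(\gamma_s\zeta)+\lambda_s}{\mu+\lambda_s}.
\end{equation}

Algorithm~\ref{alg:cns} shows CNS. The four choices of $(m,\alpha)$ give Options~I and~II of Algorithms~1 and~2 in ZZK.

\begin{algorithm}[ht]
\caption{The CNS algorithm of \citet{zheng2016}, with $k=m\alpha$.}
\label{alg:cns}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T_1$, $\gamma_1$, $\lambda_1$, $\tau>1$, and $\tx_0$ with $P(\tx_0)<\infty$.
\FOR{$s=1,\dots,S$}
\STATE $\tx_s\leftarrow$ result of $T_s$ iterations of $\mM$ on $H_s$, started at $\tx_{s-1}$;
\STATE $\gamma_{s+1}=\gamma_s/\tau$; \ $\lambda_{s+1}=\lambda_s/\tau$; \ $T_{s+1}=\tau^kT_s$;
\ENDFOR
\STATE {\bfseries Output:} $\tx_S$, after $T=\sum_{s=1}^ST_s$ iterations in total.
\end{algorithmic}
\end{algorithm}

We first check that the stage lengths keep up with the condition numbers. This gives Lemma~1 of ZZK.

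\begin{lemma}\label{lem:rho}
$\rho_s\leq\rho_1$ for all $s$.
\end{lemma}
\begin{proof}
In each stage, the numerator of (\ref{eq:kappa}) grows by a factor of at most $\tau$, and the denominator is divided by $\tau^{m-1}$. Hence $\kappa_{s+1}\leq\tau^m\kappa_s$, and so $N_{s+1}\leq\tau^kN_s$. If $\rho_s>\rho_1$, then
\[
T_s=N_s(\rho_s)\leq N_s(\rho_1)\leq\tau^{k(s-1)}N_1(\rho_1)=T_s .
\]
Thus $\rho_1$ also solves (\ref{eq:cost}) in stage $s$, contrary to the choice of $\rho_s$.
\end{proof}

The following Theorem covers all four cases. It is stated in terms of the initial error and the initial bias,
\[
\Delta=P(\tx_0)-P(x^*)+\frac{\lambda_1}{2}\|\tx_0\|^2,\qquad
\epsilon_1=\gamma_1D_u+\frac{\lambda_1}{2}\|x^*\|^2 .
\]

\begin{theorem}\label{thm:main}
If $\rho_1\leq1/\tau^2$, then for every $S\geq1$,
\begin{equation}\label{eq:main}
\CE P(\tx_S)-P(x^*)\leq\Big(\prod_{s=1}^S\rho_s\Big)\Delta+(\tau+1)\,\tau^{-S}\epsilon_1 ,
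\end{equation}
where
\begin{equation}\label{eq:count}
\prod_{s=1}^S\rho_s\leq\tau^{-2S}
\qquad\text{and}\qquad
\tau^{-S}\leq\left(\frac{T_1}{(\tau^k-1)\,T}\right)^{1/k}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rho} and $T=T_1(\tau^{kS}-1)/(\tau^k-1)$ give (\ref{eq:count}). For (\ref{eq:main}), define
\[
V_s=H_s+\gamma_sD_u-P(x^*)\quad(s\geq1),\qquad V_0=V_1,\qquad
\epsilon_s=\tau^{1-s}\epsilon_1\quad(s\geq0).
\]
Adding $\gamma_sD_u$ turns the term $-\gamma_s\omega(u)$ inside each maximum into $\gamma_s(D_u-\omega(u))$. This lies in $[0,\gamma_sD_u]$ and, like $\lambda_s$, is non-increasing in $s$. Hence, for all $x$ and $s\geq1$,
\begin{equation}\label{eq:order}
P(x)-P(x^*)\leq V_{s+1}(x)\leq V_s(x)\leq P(x)-P(x^*)+\gamma_sD_u+\frac{\lambda_s}{2}\|x\|^2 .
\end{equation}
In particular, $\min V_s\leq V_s(x^*)\leq\epsilon_s$. As $V_s-H_s$ is a constant, Assumption~\ref{as:solver} gives $\CE V_s(\tx_s)\leq\rho_s\CE V_s(\tx_{s-1})+(1-\rho_s)\min V_s$. Since $V_s\leq V_{s-1}$, we obtain
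\begin{equation}\label{eq:step}
\CE V_s(\tx_s)-\epsilon_s\leq\rho_s\big(\CE V_{s-1}(\tx_{s-1})-\epsilon_s\big).
\end{equation}
Next, $\rho_s\leq1/\tau^2$ gives $\epsilon_{s+1}\geq\rho_s\epsilon_{s-1}$. Subtracting this from (\ref{eq:step}),
\begin{equation}\label{eq:contract}
\underbrace{\CE V_s(\tx_s)-\epsilon_s-\epsilon_{s+1}}_{\Phi_s}
\leq\rho_s\big(\underbrace{\CE V_{s-1}(\tx_{s-1})-\epsilon_{s-1}-\epsilon_s}_{\Phi_{s-1}}\big).
\end{equation}
Thus $\Phi_S\leq(\prod_{s=1}^S\rho_s)\Phi_0$. By (\ref{eq:order}) and $\gamma_1D_u\leq\epsilon_1$, we have $\Phi_0\leq\Delta$ and $\CE P(\tx_S)-P(x^*)\leq\Phi_S+\epsilon_S+\epsilon_{S+1}$. This proves (\ref{eq:main}), as $\epsilon_S+\epsilon_{S+1}=(\tau+1)\tau^{-S}\epsilon_1$.
\end{proof}

Note that $\Phi_s$ may be negative, which is harmless because each $\rho_s$ is positive. The proof evaluates the objectives only at the iterates and at $x^*$. Convexity and smoothness are needed by the solver, but play no other part in (\ref{eq:order})--(\ref{eq:contract}).

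The theorems of ZZK now follow by substituting the value of $k$. In the sequel, the constants in $O(\cdot)$ depend only on $\tau$ and $T_1$.

\subsection{Strongly Convex Objectives}

Here $\lambda_1=0$, and so $\Delta=P(\tx_0)-P(x^*)$ and $\epsilon_1=\gamma_1D_u$. We have $k=1$ for a non-accelerated solver and $k=1/2$ for an accelerated one.

\begin{corollary}[ZZK, Theorems~1 and~2]
Let $\rho_1\leq1/\tau^2$. With a non-accelerated solver, $\prod_{s=1}^S\rho_s=O(1/T^2)$ and
\[
\CE P(\tx_S)-P(x^*)\leq\Big(\prod_{s=1}^S\rho_s\Big)\big(P(\tx_0)-P(x^*)\big)+O\left(\frac{\gamma_1D_u}{T}\right).
\]
With an accelerated solver, $\prod_{s=1}^S\rho_s=O(1/T^4)$ and the last term is $O(\gamma_1D_u/T^2)$.
\end{corollary}

Replacing the product by its bound $\tau^{-2S}$ gives their Corollary~1.

\subsection{General Convex Objectives}

Suppose that $\|x^*\|\leq R$, so that $\epsilon_1\leq\gamma_1D_u+\lambda_1R^2/2$. We have $k=2$ for a non-accelerated solver and $k=1$ for an accelerated one.

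\begin{corollary}[ZZK, Theorem~3]
Let $\rho_1\leq1/\tau^2$. With a non-accelerated solver, $\prod_{s=1}^S\rho_s=O(1/T)$ and
\[
\CE P(\tx_S)-P(x^*)\leq\Big(\prod_{s=1}^S\rho_s\Big)\Big(P(\tx_0)-P(x^*)+\frac{\lambda_1}{2}\|\tx_0\|^2\Big)
+O\left(\frac{\lambda_1R^2/2+\gamma_1D_u}{\sqrt T}\right).
\]
With an accelerated solver, $\prod_{s=1}^S\rho_s=O(1/T^2)$ and $\sqrt T$ is replaced by $T$.
\end{corollary}

ZZK also require the minimizer of every $H_s$ to have norm at most $R$. This is not needed here.

Avoiding these minimizers also improves the bound of \citet{allenzhu2016} for regularization alone. Their setting is $D_u=0$, $\tau=2$ and $\rho_s=1/4$, with the origin placed at $\tx_0$. The last term of (\ref{eq:main}) is then $1.5\,\lambda_{S+1}\|x^*\|^2$, while their equation~(3.3) has $4.5\,\lambda_{S+1}\|x^*\|^2$. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\caption{Steps in the analysis of continuation with a black-box solver.}
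\label{tab:compare}
\begin{center}
\begin{tabular}{l|l|l}
\hline
 & \citet{allenzhu2016} & Theorem~\ref{thm:main}\\ \hline\hline
reference point & minimizer of each subproblem & $x^*$ throughout\\
bound on subproblem minimizers & separate claim & not needed\\
change of subproblem & estimate of the growth of the gap & $V_s\leq V_{s-1}$\\
recursion & has error terms to be summed & $\Phi_s\leq\rho_s\Phi_{s-1}$\\
return to the original objective & conversion between two gaps & $P-P(x^*)\leq V_S$\\
smoothing, regularization, both & three analyses & one\\ \hline
\end{tabular}
\end{center}
\end{table}

Next, we consider fixed smoothing, for either class of objectives. The following contains Propositions~1 and~4 of ZZK, with $\gamma_1D_u$ in place of their $(1+\rho^S)\gamma_1D_u$.

\begin{prop}
If $\tau=1$ and $\rho_s=\rho$ for all $s$, then $\CE P(\tx_S)-P(x^*)\leq\rho^S\Delta+\epsilon_1$.
\end{prop}
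\begin{proof}
Inequalities (\ref{eq:order}) and (\ref{eq:step}) still hold, with $V_s=V_1$ and $\epsilon_s=\epsilon_1$. Iterate (\ref{eq:step}), and use $V_1(\tx_0)-\epsilon_1\leq\Delta$ and $P-P(x^*)\leq V_1$.
\end{proof}

\section{Example}

In this section, we show that the constant $\tau+1$ in (\ref{eq:main}) cannot be lowered using only Assumption~\ref{as:solver} and $\rho_s\leq1/\tau^2$. The same constant is implicit in Propositions~2 and~5 of ZZK. The example is not needed for the results above.

Consider the regularized hinge loss $P(x)=\max_{u\in[0,1]}xu+x^2/2$ on the real line, for which $x^*=0$ and $P(x^*)=0$. Take
\[
\omega(u)=u+\frac{u^2}{2\tau},\qquad\gamma_1=\frac{1}{\tau+1},\qquad\lambda_1=0,
\]
so that $D_u=1+1/(2\tau)$. Since $H_s\geq0=H_s(0)$, we have $\min V_s=\epsilon_s$. For $x\geq z_s\equiv\gamma_s(1+1/\tau)$, the smoothed maximum is attained at $u=1$, and so $V_s(x)=P(x)$.

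For $s\geq0$, let $\tx_s$ be the positive solution of $P(\tx_s)=\epsilon_s+\epsilon_{s+1}$. For $s\geq1$, we have $z_s\leq1/\tau$, and thus
\[
P(z_s)=z_s(1+z_s/2)\leq z_sD_u=\epsilon_s+\epsilon_{s+1}.
\]
Hence $\tx_{s-1}>\tx_s\geq z_s$, and $V_s$ agrees with $P$ at both iterates. The optimality gap in stage $s$ therefore falls from $\epsilon_{s-1}$ to $\epsilon_{s+1}$, so Assumption~\ref{as:solver} holds with equality for $\rho_s=1/\tau^2$. The final error is exactly $(\tau+1)\tau^{-S}\epsilon_1$, while the first term of (\ref{eq:main}) is only $\tau^{-2S}\Delta$. Any smaller constant thus fails for large $S$.

\section{Conclusion}

In this paper, we gave one short proof of the four convergence rates of the CNS algorithm. After a constant shift, the subproblems are decreasing upper bounds on the risk, and the potential $\CE V_s(\tx_s)-\epsilon_s-\epsilon_{s+1}$ contracts by the solver's own factor in every stage. The argument never has to locate the minimizer of a subproblem, and its leading constant is the best that the solver's guarantee allows.

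\begin{thebibliography}{9}

\bibitem[Allen-Zhu and Hazan(2016)]{allenzhu2016}
Allen-Zhu, Z., and Hazan, E. 2016. Optimal black-box reductions between optimization objectives. In {\em Advances in Neural Information Processing Systems}, 1614--1622. Numbering as in arXiv:1603.05642.

\bibitem[Becker, Bobin, and Cand\`es(2011)]{becker2011}
Becker, S.; Bobin, J.; and Cand\`es, E.~J. 2011. NESTA: A fast and accurate first-order method for sparse recovery. {\em SIAM Journal on Imaging Sciences} 4(1):1--39.

\bibitem[Bian and Chen(2020)]{bian2020}
Bian, W., and Chen, X. 2020. A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. {\em SIAM Journal on Numerical Analysis} 58(1):858--883.

\bibitem[Nesterov(2005)]{nesterov2005}
Nesterov, Y. 2005. Smooth minimization of non-smooth functions. {\em Mathematical Programming} 103(1):127--152.

\bibitem[Orabona, Argyriou, and Srebro(2012)]{orabona2012}
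Orabona, F.; Argyriou, A.; and Srebro, N. 2012. PRISMA: PRoximal Iterative SMoothing Algorithm. arXiv:1206.2372.

\bibitem[Ouyang and Gray(2012)]{ouyang2012}
Ouyang, H., and Gray, A. 2012. Stochastic smoothing for nonsmooth minimizations: Accelerating SGD by exploiting structure. In {\em International Conference on Machine Learning}. arXiv:1205.4481.

\bibitem[Woodworth(2021)]{woodworth2021}
Woodworth, B. 2021. The minimax complexity of distributed optimization. arXiv:2109.00534.

\bibitem[Xu et~al.(2016)]{xu2016}
Xu, Y.; Yan, Y.; Lin, Q.; and Yang, T. 2016. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. In {\em Advances in Neural Information Processing Systems}. arXiv:1607.03815.

\bibitem[Zheng, Zhang, and Kwok(2016)]{zheng2016}
Zheng, S.; Zhang, R.; and Kwok, J.~T. 2016. Fast nonsmooth regularized risk minimization with continuation. In {\em AAAI Conference on Artificial Intelligence}. arXiv:1602.07844.

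\end{thebibliography}
\end{document}
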